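# Adaptive Tube MPC: A Short Feasibility and Stability Proof for a Corrected Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Bhasin recently proposed an adaptive homothetic tube model predictive controller for uncertain linear systems, and stated that it is recursively feasible and robustly exponentially stabilizing without a common feedback gain. Two planar examples show that these claims need correction: the optimization problem can become infeasible, and arbitrarily small disturbances can drive arbitrarily small states a fixed distance from the origin. We give a short proof for a corrected scheme under the original hypotheses of stabilizable models, an invariant terminal set and initial feasibility. The controller stores its last accepted tube and replaces it only when a new solution passes a test on its cost and terminal weight. An admissible tube, not necessarily homothetic, is then always available, and the constraints hold. The state approaches, exponentially fast, a ball whose radius can be chosen proportional to the lumped disturbance bound. The two main arguments are elementary inductions, and neither compares tubes of different shapes. With suitable tuning, the corrected scheme reproduces any run of the original one on which feasibility, bounded terminal weights and the claimed cost inequality hold.

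## 1 Introduction

Model predictive control (MPC) selects each input by solving a constrained optimal control problem (COCP) over a finite horizon. When the plant is uncertain, tube methods predict a sequence of sets that contains every possible trajectory. Homothetic tubes [3, 4] obtain these sets by translating and scaling one polytope. Adaptive schemes such as [5] also use measurements to shrink the set of possible models, but usually require one gain that stabilizes all of them.

Dey and Bhasin [1] drop that requirement by redesigning the gain, terminal ingredients and tube shape around the current estimate. Their main results assert recursive feasibility [1, Theorem 8] and robust exponential stability [1, Theorem 10]. The argument transfers the previous solution to the new shape, tracks the changing number of vertices, and invokes a compatibility inequality between successive terminal weights. Their output feedback extension [2], which we do not examine here, retains that inequality.

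These results cannot be proved exactly as formulated. Section 5 gives a counterexample to [1, Theorem 8] and a second one to the cost inequality through which [1, Theorem 10] expresses stability. Neither example involves parametric uncertainty.

In this work, we keep the hypotheses, the estimator and the cost of [1], and change the rule that decides which solution is applied. A tube computed at an earlier time remains valid for the true plant, whatever the estimator does afterwards. It can therefore be followed to its terminal set without being transferred to a new model or shape. Its cost also bounds every state inside it, so stability only requires control of the costs of the accepted tubes.

Both devices have precedents. The interpolated tube policy is that of Langson et al. [3]. Following a stored plan and then a terminal controller is the mechanism of Wabersich and Zeilinger [6, Theorem III.5], and a one-step version appears in [1, Remark 7]. Enforcing a cost bound goes back to suboptimal MPC [7] and is used in predictive stability filters [8, 9]. Stability conditions on learned model updates are studied in [10, 11]. Comparing values only at switching times is the idea behind multiple Lyapunov functions [12].

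The paper makes two contributions. The first is a short proof of feasibility, boundedness and robust exponential stability for the corrected scheme, with an explicit rate. It needs no common gain, nesting of tube shapes, compatibility inequality or convergence property of the estimator. The second is the pair of counterexamples showing that a correction is necessary.

*Notations:* The symbols $\oplus$ and $\mathbf{co}$ denote Minkowski sum and convex hull, and $\mathbb A\mathbb B\triangleq\{ab\mid a\in\mathbb A,\ b\in\mathbb B\}$. We write $\|x\|_P^2\triangleq x^\top Px$. A homothet of $\mathbb S$ is a set $\alpha\oplus\beta\mathbb S$ with $\beta\ge0$. RPI means robust positively invariant.

## 2 Problem Statement

The plant and its constraints are

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_t\in\mathbb X,\quad u_t\in\mathbb U,\tag{1}$$

where $d_t\in\mathbb D$. The sets $\mathbb X,\mathbb U,\mathbb D$ are polytopes with the origin in their interiors. The unknown parameter $\psi=[A\ B]$ lies in a known polytope $\Psi$. For given $Q,R\succ0$, each $[\hat A\ \hat B]\in\Psi$ has its own pair $(P,K)$ with $P\succ0$ and

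$$(\hat A+\hat BK)^\top P(\hat A+\hat BK)+Q+K^\top RK\preceq P.\tag{2}$$

The objective is to satisfy the constraints and achieve robust exponential stability. Persistent disturbances prevent convergence to the origin itself, so this means an estimate

$$\|x_t\|_Q\le c_1\rho^t\|x_0\|_Q+c_2,\qquad \rho\in(0,1).\tag{3}$$

Since $\mathbb X$ is bounded, (3) is informative only if $c_2$ is tied to the size of the uncertainty. In [1], stability is inferred from the following inequality for the optimal cost:

$$J^*_{t+1}\le(1-\gamma_2)J_t^*+\gamma_3,\qquad\gamma_2\in(0,1].\tag{4}$$

When the tube shape always has $M$ vertices, the constant there is $\gamma_3=M\max_{t,\,w\in\mathbb W_t}\|w\|_{P_t}^2$, with $\mathbb W_t$ and $P_t$ as defined below.

## 3 Components of the COCP

This section recalls the construction in [1] for an uncertainty set $\Psi_t$ and an estimate $\hat\psi_t=[\hat A_t\ \hat B_t]$.

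### 3.1 Disturbance sets

Let $\Psi_{A_t}$ and $\Psi_{B_t}$ be the projections of $\Psi_t$ onto its two blocks. Put $\Phi_{A_t}\triangleq\Psi_{A_t}-\hat A_t$ and $\Phi_{B_t}\triangleq\Psi_{B_t}-\hat B_t$. Starting from $\mathbb X_{0,t}\triangleq\{x_t\}$, define for all $i\ge0$

$$\begin{aligned}
\mathbb X_{i+1,t}&\triangleq(\Psi_{A_t}\mathbb X_{i,t}\oplus\Psi_{B_t}\mathbb U\oplus\mathbb D)\cap\mathbb X,\\
\mathbb W_{i,t}&\triangleq\Phi_{A_t}\mathbb X_{i,t}\oplus\Phi_{B_t}\mathbb U\oplus\mathbb D,\\
\mathbb W_t&\triangleq\Phi_{A_t}\mathbb X\oplus\Phi_{B_t}\mathbb U\oplus\mathbb D.
\end{aligned}\tag{5}$$

If $x_t\in\mathbb X$, then $\mathbb W_{i,t}\subseteq\mathbb W_t$ for every $i$.

### 3.2 Terminal ingredients

Let $(P_t,K_t)$ satisfy (2) for $\hat\psi_t$, and write

$$F_t\triangleq\hat A_t+\hat B_tK_t,\qquad\omega_t\triangleq\max_{w\in\mathbb W_t}\|w\|_{P_t}.$$

A terminal set is a closed set $\mathbb X_{TS_t}$, with the origin in its interior, such that

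$$\mathbb X_{TS_t}\subseteq\mathbb X,\qquad K_t\mathbb X_{TS_t}\subseteq\mathbb U,\qquad F_t\mathbb X_{TS_t}\oplus\mathbb W_t\subseteq\mathbb X_{TS_t}.\tag{6}$$

**Assumption 1.** A terminal set exists for the initial estimate $\hat\psi_0\in\Psi_0=\Psi$.

This is implied by [1, Assumption 1], which asks for a terminal set for every element of $\Psi$.

### 3.3 Homothetic tubes

The tube shape is a polytope $\mathbb S_t$ with vertices $e_t^{[1]},\dots,e_t^{[M_t]}$ and the origin in its interior, such that

$$F_t\mathbb S_t\oplus\mathbb W_t\subseteq\mathbb S_t.\tag{7}$$

In [1] it is an outer approximation of the minimal RPI set. For a horizon $N\ge1$, the tube sections and their vertices are

$$\mathbb T_{i|t}=\alpha_{i|t}\oplus\beta_{i|t}\mathbb S_t,\qquad z_{i|t}^{[j]}=\alpha_{i|t}+\beta_{i|t}e_t^{[j]},\qquad\beta_{i|t}\ge0,\quad 0\le i\le N.\tag{8}$$

For $i<N$, each vertex carries an input $v_{i|t}^{[j]}$. Given $z\in\mathbb T_{i|t}$, choose convex weights with $z=\sum_j\lambda_jz_{i|t}^{[j]}$ and set $\mathbf u_{i|t}(z)\triangleq\sum_j\lambda_jv_{i|t}^{[j]}$.

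## 4 Adaptive tube MPC with a stored tube

### 4.1 Parameter learning

We use the update of [1]. At time $t\ge1$ it forms

$$\Psi_t=\{[\hat A\ \hat B]\in\Psi_{t-1}\mid x_t-\hat Ax_{t-1}-\hat Bu_{t-1}\in\mathbb D\}$$

and obtains $\hat\psi_t$ by projecting a gradient step onto $\Psi_t$. It then seeks terminal ingredients satisfying (2), (6) and a compatibility inequality [1, Criterion 4(b)]. We never use that inequality, so it may be kept or dropped.

If no such ingredients exist, or if the resulting COCP is infeasible, the *backup* is used. It retains $(\hat\psi_{t-1},P_{t-1},K_{t-1})$ and replaces $\Psi_t$ by $\mathbf{co}(\Psi_t\cup\{\hat\psi_{t-1}\})$.

The true parameter is never discarded, and $\Psi_{t-1}$ is convex. By induction, in both cases,

$$\psi,\ \hat\psi_t\in\Psi_t\subseteq\Psi_{t-1}.\tag{9}$$

In the backup case $\mathbb W_t\subseteq\mathbb W_{t-1}$, so the previous terminal set and shape remain valid choices. Thus ingredients satisfying (2), (6) and (7) exist at every time. Nothing else about the update is needed.

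### 4.2 The COCP and the acceptance test

The COCP $\mathbb P_t$ minimizes, over the tubes (8) and their vertex inputs,

$$J_t=\sum_{j=1}^{M_t}\Big(\sum_{i=0}^{N-1}\big(\|z_{i|t}^{[j]}\|_Q^2+\|v_{i|t}^{[j]}\|_R^2\big)+\|z_{N|t}^{[j]}\|_{P_t}^2\Big)\tag{10a}$$

subject to the following constraints, for all $i<N$ and all $j$:

$$\mathbb T_{0|t}=\{x_t\},\qquad\mathbb T_{i|t}\subseteq\mathbb X,\qquad v_{i|t}^{[j]}\in\mathbb U,\qquad\mathbb T_{N|t}\subseteq\mathbb X_{TS_t},\tag{10b}$$

$$\big(\hat A_tz_{i|t}^{[j]}+\hat B_tv_{i|t}^{[j]}\big)\oplus\mathbb W_{i,t}\subseteq\mathbb T_{i+1|t}.\tag{10c}$$

An optimal solution computed at time $s$ is extended beyond its horizon by

$$\mathbf u_{k|s}(z)\triangleq K_sz,\qquad\mathbb T_{k+1|s}\triangleq\mathbb X_{TS_s}\qquad(k\ge N).\tag{11}$$

Below, $s(t)$ is the latest time, up to $t$, at which a solution was accepted.

**Algorithm A.** Fix $p$ with $P_0\preceq pQ$, and $\rho\in(0,1)$ with $\rho^2\ge1-1/p$. Solve $\mathbb P_0$ and store its solution. Set $s(0)=0$ and $b_0=\sqrt{J_0^*}$. For $t=0,1,\dots$:

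1. With $s=s(t)$, apply $u_t=\mathbf u_{t-s|s}(x_t)$.
2. Choose $\sigma_t\ge\omega_s$ and set
$$b_{t+1}=\rho b_t+\sigma_t.\tag{12}$$
3. Measure $x_{t+1}$, update as in Section 4.1, and attempt $\mathbb P_{t+1}$.
4. If $\mathbb P_{t+1}$ is feasible and
$$P_{t+1}\preceq pQ,\qquad\sqrt{J_{t+1}^*}\le b_{t+1},\tag{13}$$
store its solution and set $s(t+1)=t+1$. Otherwise set $s(t+1)=s$.

**Remark 1.** Equation (12) of [1] also displays the inclusion $\mathbb T_{i|t}\subseteq\mathbb X_{i,t}$. We omit it, which can only enlarge the set of feasible initial states. The omission is used only for Theorem 1(b) and the estimate (17). All other results, including both counterexamples, hold with or without it.

### 4.3 Feasibility and stability analysis

The time at which feasibility is assumed is taken as $t=0$. The results hold for every $\psi\in\Psi$ and every disturbance sequence in $\mathbb D$.

**Theorem 1.** *Let Assumption 1 hold and let $\mathbb P_0$ be feasible. Run Algorithm A, with or without the test (13). At each time $t$, with $s=s(t)$ and $k=t-s$, the following hold.*

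*(a) The input is well defined, $x_t\in\mathbb T_{k|s}\subseteq\mathbb X$, and $u_t\in\mathbb U$.*

*(b) Form the COCP at $x_t$ with the estimate, terminal ingredients and shape of time $s$, and the uncertainty set $\mathbf{co}(\Psi_t\cup\{\hat\psi_s\})$. The sections $\{x_t\},\mathbb T_{k+1|s},\dots,\mathbb T_{k+N|s}$, with the policies $\mathbf u_{k+i|s}$, satisfy its constraints (10b) and (10c) at every point. If $\mathbb X_{TS_s}$ is a homothet of $\mathbb S_s$, they also have the form (8), so this COCP is feasible.*

*Proof:* For every $i\ge0$ and $z\in\mathbb T_{i|s}$,

$$z\in\mathbb X,\qquad\mathbf u_{i|s}(z)\in\mathbb U,\qquad\big(\hat A_sz+\hat B_s\mathbf u_{i|s}(z)\big)\oplus\mathbb W_{i,s}\subseteq\mathbb T_{i+1|s}.\tag{14}$$

For $i<N$, this follows by taking convex combinations in (10b) and (10c). For $i\ge N$, it follows from (6) and (11).

We show by induction that $x_t\in\mathbb T_{k|s}\cap\mathbb X_{k,s}$. At an acceptance time, both sets equal $\{x_t\}$. If the claim holds at $t$, then $u_t$ is defined and lies in $\mathbb U$. Since $\psi\in\Psi_s$,

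$$w_t\triangleq x_{t+1}-\hat A_sx_t-\hat B_su_t=(A-\hat A_s)x_t+(B-\hat B_s)u_t+d_t\in\mathbb W_{k,s}.$$

Hence $x_{t+1}\in\mathbb T_{k+1|s}\subseteq\mathbb X$ by (14), and then $x_{t+1}\in\mathbb X_{k+1,s}$ by (5). This is the claim at $t+1$ when no new solution is accepted, and (a) follows.

In (b), the uncertainty set lies in $\Psi_s$ and the initial state lies in $\mathbb X_{k,s}$. The operations in (5) preserve inclusions, so the $i$th disturbance set of this COCP lies in $\mathbb W_{k+i,s}$. Now use (14) and $\mathbb T_{k+N|s}\subseteq\mathbb X_{TS_s}$. ∎

**Corollary 1.** *Under the same hypotheses, $x_t$, $u_t$ and $\hat\psi_t$ are bounded, since they lie in $\mathbb X$, $\mathbb U$ and $\Psi$.*

For the next result, let $r_0\triangleq\max_{z\in\mathbb S_0}\|z\|_{P_0}$ and choose $\delta>0$ with $\{z\mid\|z\|_{P_0}\le\delta\}\subseteq\mathbb X_{TS_0}$. Also put

$$\gamma_1\triangleq N\max_{x\in\mathbb X,\,u\in\mathbb U}\big(\|x\|_Q^2+\|u\|_R^2\big)+p\max_{x\in\mathbb X}\|x\|_Q^2.$$

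Whenever $P_t\preceq pQ$, every feasible tube costs at most $M_t\gamma_1$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathbb P_0$ be feasible. Then Algorithm A gives*

$$\|x_t\|_Q\le b_{\max\{s(t),\,t-N\}}\qquad\text{for all }t\ge0.\tag{15}$$

*In particular, if $\sigma_t\le\bar\sigma$ for all $t$, then*

$$\|x_t\|_Q\le\rho^{t-N}b_0+\frac{\bar\sigma}{1-\rho},\qquad\limsup_{t\to\infty}\|x_t\|_Q\le\frac{\limsup_{t\to\infty}\sigma_t}{1-\rho}.\tag{16}$$

*Moreover,*

$$b_0\le c\,(\|x_0\|_{P_0}+r_0),\qquad c^2\triangleq M_0\max\{N+1,\ \gamma_1/\delta^2\},\tag{17}$$

*so (3) holds with $c_1=c\rho^{-N}\sqrt p$ and $c_2=c\rho^{-N}r_0+\bar\sigma/(1-\rho)$.*

*Proof:* Fix an acceptance time $s$ and consider the times $t$ with $s(t)=s$. By (2) and (13), we have $J_s^*\le b_s^2$ and

$$Q\preceq P_s,\qquad F_s^\top P_sF_s\preceq P_s-Q\preceq\rho^2P_s.$$

A convex function on a polytope is largest at a vertex, and each vertex of the stored tube contributes a nonnegative term to $J_s^*$. Theorem 1(a) therefore gives $\|x_t\|_Q\le b_s$ if $t<s+N$, and $\|x_t\|_{P_s}\le b_s$ if $t=s+N$.

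From time $s+N$ onward, $x_{t+1}=F_sx_t+w_t$ with $w_t\in\mathbb W_s$. At these times $s(t-N)=s$, so $\sigma_{t-N}\ge\omega_s$. Thus $\|x_t\|_{P_s}\le b_{t-N}$ implies

$$\|x_{t+1}\|_{P_s}\le\rho b_{t-N}+\sigma_{t-N}=b_{t+1-N}.$$

Induction proves (15). The index in (15) is at least $t-N$, so solving (12) gives (16).

For (17), put $r=\|x_0\|_{P_0}+r_0$. If $r>\delta$, then $J_0^*\le M_0\gamma_1\le c^2r^2$. If $r\le\delta$, take the sections $\{x_0\}$ and $F_0^ix_0\oplus\mathbb S_0$ for $1\le i\le N$, with inputs $K_0z$. All their points have $P_0$-norm at most $r$, and hence lie in $\mathbb X_{TS_0}$. This tube is feasible by (6) and (7). Since $Q+K_0^\top RK_0\preceq P_0$, it costs at most $M_0(N+1)r^2\le c^2r^2$. ∎

**Remark 2.** A natural choice is $\sigma_t=\theta\omega_{s(t)}$ with a constant $\theta\ge1$. This sequence is bounded, because $\mathbb W_s\subseteq\mathbb X$ by (6) and hence $\omega_s^2\le\gamma_1$. The ultimate bound is then $\theta\limsup_t\omega_{s(t)}/(1-\rho)$. It depends on the uncertainty remaining in the accepted models, and not on the number of tube vertices.

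The next result compares Algorithm A with [1, Algorithm 1] when both make the same choices of terminal ingredients and shapes.

**Corollary 2.** *Let Assumption 1 hold, let $\mathbb P_0$ be feasible, and suppose $P_t\preceq pQ$ for all $t$.*

*(a) Suppose a run of [1, Algorithm 1] remains feasible and satisfies (4) with constants $\gamma_2,\gamma_3$. Then Algorithm A, with $\rho^2\ge1-\gamma_2$ and $\sigma_t\ge\sqrt{\gamma_3}$, produces the same run.*

*(b) If $M_t\le M_{\max}$ for all $t$, then (16) holds with $\sigma_t\equiv\sqrt{M_{\max}\gamma_1}$ even without the test (13).*

*Proof:* (a) If $\sqrt{J_t^*}\le b_t$, then (4) gives $\sqrt{J_{t+1}^*}\le\rho b_t+\sigma_t=b_{t+1}$. By induction, every solution is accepted.

(b) This $\sigma_t$ is at least $\omega_{s(t)}$ by Remark 2. Whenever $\mathbb P_{t+1}$ is feasible, $\sqrt{J_{t+1}^*}\le\sigma_t\le b_{t+1}$, so the test rejects nothing. ∎

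The proof in [1] also uses uniform bounds on $P_t$ and $M_t$. Part (b) thus gives the qualitative conclusion of [1, Theorem 10] for the original algorithm, provided the stored tube is used when its COCP is infeasible. Its offset is as large as $\mathbb X$, however, so it says no more than boundedness. Section 5.2 shows that, without the test, an offset that vanishes with the disturbance is impossible in general.

## 5 Numerical Counterexamples

Both examples have two states, $N=1$ and $\Psi=\{\psi\}$, so all the disturbance sets in (5) equal $\mathbb D$. The terminal ingredients and shape are held constant. This is allowed in [1], because the compatibility inequality then reduces to (2).

### 5.1 Loss of feasibility

For $0<\varepsilon\le1$, take

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=I,\quad R=1,\quad P=\operatorname{diag}(1,2),\quad K=0,$$

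$$\mathbb X=[-3,2]\times[-2,1],\qquad\mathbb U=[-\varepsilon/2,3],\qquad\mathbb D=[-1,1]^2.$$

Then (2) holds, and $\mathbb X_{TS}=\mathbb X$ is the maximal admissible RPI set. The minimal RPI set is $\mathbb S_{\min}=[-2,2]\times[-1,1]$. Choose its outer $\varepsilon$-approximation

$$\mathbb S=\mathbf{co}\big(\mathbb S_{\min}\cup\{(2+\varepsilon,0)\}\big).$$

It satisfies (7), since $A\mathbb S\oplus\mathbb D=\mathbb S_{\min}$.

At $x_0=(0,-2)$, zero inputs and the section $(-1,0)\oplus\mathbb S$ are feasible. This section also lies in $\mathbb X_{1,0}=[-3,2]\times[-1,1]$. Let $d_0=(0,1)$. The second coordinate of $x_1$ is then $1$, whichever input was applied.

Feasibility at $x_1$ would require some $v\in\mathbb U$ with

$$(1+v,0)\oplus\mathbb D\subseteq\alpha\oplus\beta\mathbb S\subseteq\mathbb X.$$

Comparing heights gives $\beta\ge1$. The point $(2+v,1)$ lies on the top edge of $\mathbb X$, and hence on the top edge of $\alpha\oplus\beta\mathbb S$. The tip of this homothet extends $\beta\varepsilon$ to the right of that edge. Its first coordinate is therefore at least $2+v+\varepsilon>2$, which places it outside $\mathbb X$.

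Thus $\mathbb P_1$ is infeasible. The backup problem is identical, so [1, Theorem 8] fails.

If the inclusion in Remark 1 is imposed, the example works even with the exact shape $\mathbb S=\mathbb S_{\min}$. The initial problem remains feasible, but $\mathbb X_{1,1}=[-\varepsilon/2,2]\times[-1,1]$ cannot contain a section of width $4\beta\ge4$.

### 5.2 Failure of the cost inequality

Let $\Delta=\mathbf{co}\{(2,0),(-1,1),(-1,-1)\}$ and $0<\varepsilon\le10^{-3}$. Take

$$A=\tfrac54I,\quad B=Q=I,\quad R=80I,\quad P=48I,\quad K=-\tfrac12I,$$

$$\mathbb X=[-4,4]^2,\qquad\mathbb U=[-2,2]^2,\qquad\mathbb D=\varepsilon\Delta.$$

Condition (2) holds, since $27+1+20=48$. We use the maximal terminal set $\mathbb X_{TS}=\mathbb X$ and the exact minimal RPI set $\mathbb S=4\varepsilon\Delta$.

We first solve the COCP at $x=(\xi,0)$ for $2\varepsilon\le\xi\le1$. Put $h=\frac54\xi+2\varepsilon$ and write the terminal section as $\alpha\oplus\beta\Delta$. Let $a$ be the first coordinate of $\alpha$, and let $v$ be the mean first coordinate of the three vertex inputs. The vertices of $\Delta$ sum to zero and their squared norms sum to $8$, so

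$$J\ge3\xi^2+240v^2+144a^2+384\beta^2.$$

Equality holds exactly when $\alpha=(a,0)$ and all three inputs equal $(v,0)$.

Comparing rightmost points in (10c) gives $h\le-v+a+2\beta$. Since $\frac1{240}+\frac1{144}+\frac4{384}=\frac{31}{1440}$, the Cauchy–Schwarz inequality yields

$$J\ge3\xi^2+\tfrac{1440}{31}h^2.\tag{18}$$

Equality holds exactly when, in addition, $(v,a,\beta)=\frac h{31}\left(-6,10,\frac{15}2\right)$.

This point is feasible. The triangles $(Ax+(v,0))\oplus\varepsilon\Delta$ and $\alpha\oplus\beta\Delta$ share their rightmost vertex, and $\beta\ge\varepsilon$ because $h\ge\frac92\varepsilon$. Hence the second contains the first. The input lies in $\mathbb U$, and the section lies in

$$[0,2]\times[-1,1]\subseteq(Ax\oplus\mathbb U)\cap\mathbb X,$$

so it also meets the inclusion in Remark 1. It is therefore the unique optimizer, and (18) gives the optimal cost.

Now run [1, Algorithm 1] from $x_0=(2\varepsilon,0)$ with $d_t\equiv(2\varepsilon,0)$. While $\xi_t\le1$,

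$$\xi_{t+1}=\tfrac{25}{31}h_t=\tfrac{125}{124}\xi_t+\tfrac{50}{31}\varepsilon.$$

The state leaves the unit ball, however small $\varepsilon$ is. Hence (3) cannot hold with $c_1$ bounded and $c_2\to0$ as $\varepsilon\to0$.

The increments of $\xi_t$ are below $10^{-2}$, so some $t$ satisfies $\frac12\le\xi_t<\xi_{t+1}\le1$. Both $\xi_t$ and $h_t$ grow by a factor of at least $125/124$. By (18),

$$J_{t+1}^*-J_t^*\ge\tfrac1{62}J_t^*>10^{-2}.$$

Here $\gamma_3=576\varepsilon^2<10^{-3}$, so (4) fails for every $\gamma_2\ge0$.

The cause is the sum over vertices. A distant vertex of $\mathbb T_{1|t}$ is charged once. If the state arrives there, the singleton $\mathbb T_{0|t+1}$ charges the same point $M$ times. The shifted-cost calculation in [1] overlooks this difference.

In contrast, $b_0$ and $\omega_t$ are proportional to $\varepsilon$ in this example. By (16), Algorithm A with the choice in Remark 2 keeps $\|x_t\|_Q$ within a fixed multiple of $\varepsilon$ for all time.

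## 6 Conclusion

The adaptive tube scheme of [1] can lose feasibility and can violate its stated cost inequality. Under the original hypotheses, storing the last accepted tube keeps an admissible policy available at all times. Adding the test (13) gives robust exponential stability, with an ultimate bound that can be chosen proportional to the lumped disturbance. The proofs are short because each tube is analysed only with the model for which it was computed. We give no guarantee on how often new solutions are accepted, and the effect of the test on performance remains to be studied.
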